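\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\title{Optimal Adaptive Surveys for Private Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a private survey, a secret sample answers through local randomizers, and the anonymous answers are published under pure $\ep$-differential privacy. This work optimizes the sample sizes, the randomizers and the estimator together, and lets the design depend on earlier answers. We show that a population of size $N$ is worth $N\tanh(\ep/4)$ truthful interviews: this effective sample size is asymptotically attainable for the mean of every bounded variable, and no larger constant is. The optimal survey samples a fraction $1-e^{-\ep}$ of the population, and each respondent either tells the truth or gives a decoy, usually a copy of a recent answer. Every design fixed in advance can be worse by an unbounded factor. For stratified populations with a capped sample size, we determine the optimal variance up to a factor that is below $1.18$ and tends to $1$ for small sampling rates. Decoys also give an amplification theorem for arbitrary $\ep_0$-private randomizers on $d$ values, in which the cost of $n$ interviews is of order $n+e^{\ep_0}\log d$ instead of $ne^{\ep_0}$.
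\end{abstract}

\section{Introduction}

Differential privacy (DP) limits how much a release can depend on any one person \citep{dwork}. A survey has two natural ways to meet this limit. Respondents can randomize their answers \citep{warner}, and the agency can keep secret who was sampled, which amplifies the guarantee \citep{klnrs}. When the two are combined, the whole file of anonymous answers can be published. Nobody has to hold the true values or add noise afterwards.

Survey design asks how to get the smallest variance from a given number of interviews \citep{neyman}. \citet{cpa} posed this question for private surveys. They fix an additive noise mechanism, calibrate it by inverting the subsampling lemma, and optimize the stratum sample sizes. Their future directions include other mechanisms, the added effect of shuffling, and adaptive sampling. Behind all three is one question: \emph{what is the smallest variance that any private survey can achieve?}

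One might expect little room for improvement. The subsampling lemma is tight \citep{bbg}, and shuffling the outputs of a fixed randomizer does not amplify pure DP \citep{bc}. Both facts, however, come from files in which everybody gives the same revealing answer. Such files almost never occur, but a fixed design must add enough noise to cover them.

An adaptive survey can avoid this cost. In ours, each appearance of an answer makes it a more common decoy, so that its later appearances reveal less. The evidence for every value then stays bounded on \emph{every} file, which gives pure DP. On typical files the decoys imitate the population, so the variance they add is proportional to the variance $\sigma^2$ of the data. A fixed design pays for the squared range of the data instead. Table~\ref{tab} compares the resulting effective sample sizes $\sigma^2/\var(\hat\mu)$.

\begin{table}[h]
\centering
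\begin{tabular}{lllll}
\toprule
$\ep$ & 0.1 & 0.5 & 1 & 2\\
\midrule
Discrete Laplace design of \citet{cpa} & 0.0019 & 0.012 & 0.031 & 0.116\\
Any nonadaptive survey (at most) & 0.0056 & 0.035 & 0.091 & 0.337\\
Decoy survey, $\tanh(\ep/4)$ & 0.025 & 0.124 & 0.245 & 0.462\\
\bottomrule
\end{tabular}
\caption{Limiting effective sample size, as a fraction of $N$, for a proportion of $5\%$ at the best sampling rate}
\label{tab}
\end{table}

\textbf{Contributions:}
\begin{itemize}
\item We prove that $N\tanh(\ep/4)$ is the optimal effective sample size for every $\ep>0$. The lower bound covers all adaptive designs, randomizers and estimators. Under a cap on the sample size, our bounds match within a factor of $1.18$ (Theorem~\ref{thm:main}).
\item We attain this size with a simple algorithm that has finite-sample privacy and variance guarantees and needs no knowledge of the distribution (Theorem~\ref{thm:alg}). If the file must serve all functions of the answer, the same constant is optimal at every distribution with many possible values (Theorem~\ref{thm:multi}).
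\item We show that adaptivity is necessary (Theorem~\ref{thm:fixed}) and derive a closed-form private counterpart of Neyman allocation (Proposition~\ref{prop:alloc}).
\item We prove a pure-DP amplification theorem that goes beyond the subsampling lemma and keeps any prescribed local guarantee (Theorem~\ref{thm:amp}).
\end{itemize}

\textbf{Organization:} Section~\ref{sec:bg} recalls the privacy background, and Section~\ref{sec:setup} defines the design problem. Section~\ref{sec:res} gives the results and the algorithm, Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:disc} discusses their limits. Complete proofs are in the appendix.

\textbf{Related Work:} The closest work is that of \citet{cpa}, whose designs are nonadaptive surveys in our sense. \citet{lwr} earlier combined sampling with a fixed randomized response, and \citet{bun} study the privacy of stratified and cluster samples. \citet{zhou} learn a Neyman allocation privately, with a trusted curator who adds the noise.

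Applying adaptively chosen randomizers to people in a secret random order is the model of \citet{erlingsson} and \citet{clones}. Their amplification theorems concern approximate DP, as do the blanket analysis of \citet{blanket} and the optimized shuffled randomizers of \citet{takagi}. Pure DP can be obtained from shuffling when each person sends several messages \citep{ghazi}. Here each person answers at most once. Our bound for fixed designs extends the argument of \citet{bc}.

Several ingredients are known. Answering with either the truth or an independent draw is the unrelated-question method \citep{greenberg}. Making the perturbation preserve the data distribution is the idea of invariant post-randomization \citep{pram}. Our decoy update is a form of the Prod or Soft-Bayes rule \citep{prod,softbayes}, and Lemma~\ref{lem:load} is its usual analysis. Controlling privacy loss along each path is in the spirit of privacy filters \citep{rogers}, and \citet{barnes} use Fisher information for interactive lower bounds under local DP. To our knowledge, the link between the Soft-Bayes bound and pure privacy of a secret sample is new, as are the sharp upper and lower bounds.

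\section{Background}\label{sec:bg}

\begin{definition}[Differential Privacy: \citealp{dwork}]
A mechanism $M$ is $\ep$-DP if $\Pr[M(y)\in A]\le e^{\ep}\Pr[M(y')\in A]$ for all events $A$ and all populations $y,y'$ that differ in one person's value. A \emph{randomizer} is a mechanism whose input is a single value. It is \emph{locally $\ep_0$-DP} if it is $\ep_0$-DP for populations of size one.
\end{definition}

\begin{lemma}[Subsampling: \citealp{klnrs,bbg}]\label{lem:sub}
An $\ep_0$-DP mechanism run on a secret uniform sample of $n$ out of $N$ people is $\ep$-DP, where $e^\ep-1=n(e^{\ep_0}-1)/N$.
\end{lemma}

Throughout, $c=e^\ep-1$ and logarithms are natural. For a function $g$ and a measure $Q$ on a finite set, we write $\ip gQ=\sum_a g(a)Q(a)$. The point mass at $a$ is $\mathbf e_a$.

\section{Problem Setup}\label{sec:setup}

The population has $k$ public strata of sizes $N_i=W_iN$, where $\sum_iW_i=1$. Values lie in a known interval of length $\Delta$. Privacy is required for every fixed population. To measure accuracy, we take all values to be independent, with law $P_i$, mean $\mu_i$ and variance $\sigma_i^2>0$ in stratum $i$. The target is $\mu=\sum_iW_i\mu_i$, and at most $\eta=\rho N$ interviews are allowed, where $0<\rho\le1$. Limits are taken as $N\to\infty$ with $\ep$, $\rho$ and the $W_i$ fixed.

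\begin{definition}[Survey]
At each step, a survey looks at its transcript so far and, possibly at random, either stops or chooses a stratum and a randomizer. A person is drawn uniformly from the members of that stratum not yet interviewed, and answers through the randomizer. The choices and the answer are added to the transcript, but the person's identity is not. The survey is \emph{$\ep$-DP} if its transcript is. It is \emph{nonadaptive} if its sample sizes and randomizers are fixed in advance. An estimator is any function of the transcript.
\end{definition}

\begin{example}[Additive Noise]
\citet{cpa} sample a fraction $q_i$ of stratum $i$ and use the local budget $\log(1+c/q_i)$ allowed by Lemma~\ref{lem:sub}. For binary data and Discrete Laplace noise, their objective is
\begin{equation}\label{eq:cpa}
N\var(\hat\mu)=\sum_iW_i\Big(\frac{\sigma_i^2}{q_i}+\frac2c+\frac{2q_i}{c^2}\Big).
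\end{equation}
\end{example}

\begin{remark}
Other ways of choosing distinct respondents within strata, such as cluster sampling, cannot do better in this model. Secretly permuting each stratum first makes the respondents uniform. It preserves both privacy and the law of the transcript under the $P_i$.
\end{remark}

Our lower bounds hold in two senses. Let the $P_i$ have finite supports, and consider all laws with those supports. We call $V$ a \emph{lower bound at $(P_i)$} for a class of surveys if both of the following hold within the class:
\begin{itemize}
\item For every $N$, every unbiased estimator has $N\var(\hat\mu)\ge V$ at $(P_i)$.
\item For every neighborhood $\mathcal U$ of $(P_i)$, every sequence of surveys and estimators, biased or not, has $\liminf_N\sup_{\mathcal U}N\E(\hat\mu-\mu)^2\ge V$.
\end{itemize}

\section{Theoretical Results and Algorithm}\label{sec:res}

\subsection{The Optimal Variance}

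Let $q^*=1-e^{-\ep}$. For $0<q\le q^*$, let $\beta(q)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:beta}
\frac{q\beta}{(1-\beta)(1-q\beta)}=c .
\end{equation}
This will be the probability of a truthful answer at sampling rate $q$. The effective sampling rate that we attain is $\kappa(q)=q\beta(q)^2$. Substitution gives
\[
\beta(q^*)=\frac1{1+e^{-\ep/2}},\qquad \kappa(q^*)=\tanh(\ep/4).
\]
We set $\kappa(0)=0$ and $\kappa(q)=\tanh(\ep/4)$ for $q\ge q^*$. The lower bounds use
\[
\bar\kappa(q)=f\Big(\min\Big\{\frac{qc}{q+c},\,s^*\Big\}\Big),\qquad f(s)=s-\frac{s^2}{c(1-s)},\qquad s^*=1-e^{-\ep/2}.
\]
For a function $F$ on $[0,1]$, define the design problem
\[
V_F=\min\Big\{\sum_i\frac{W_i\sigma_i^2}{F(q_i)}:\ 0\le q_i\le1,\ \sum_iW_iq_i\le\rho\Big\}.
\]

\begin{theorem}[Optimal Variance]\label{thm:main}
Fix $\ep$, $\rho$, the $W_i$ and the $\sigma_i$, and consider all $\ep$-DP surveys with at most $\rho N$ interviews.
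\begin{enumerate}
\item[(a)] For every bounded interval, there are such surveys and unbiased estimators with $N\var(\hat\mu)\le V_\kappa+o(1)$, uniformly over all $P_i$ on the interval with variances $\sigma_i^2$.
\item[(b)] For every $\delta>0$, there are finitely supported $P_i$ with these variances at which $(1-\delta)V_{\bar\kappa}$ is a lower bound.
\item[(c)] If $\rho\ge1-e^{-\ep}$, then
\[
V_\kappa=V_{\bar\kappa}=\frac{\sum_iW_i\sigma_i^2}{\tanh(\ep/4)} .
\]
For every $\rho$, we have $1\le V_\kappa/V_{\bar\kappa}\le\min\{1+q_{\max}/2,\ 4-2\sqrt2\}<1.18$, where $q_{\max}$ is the largest rate in a minimizer for $V_{\bar\kappa}$.
\item[(d)] At all finitely supported $P_i$ with these variances, $V_\kappa/(1+e^{-\ep/2})^2$ is a lower bound.
\end{enumerate}
\end{theorem}

Parts (a)--(c) identify the best guarantee in terms of the stratum variances. Part (d) says that even a survey tailored to the true distributions gains a factor of less than $4$. When $\rho\ge q^*$, the optimal design samples every stratum at the rate $q^*$ and does not use the $\sigma_i$.

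\subsection{The Decoy Algorithm}

Algorithm~\ref{alg} runs independently in each stratum, so we describe it for one stratum of size $N$ with law $P$. Values lie in a set $\Y$ of size $d\ge2$, and $U$ is the uniform law on $\Y$. Continuous values are first rounded at random to a grid.

\begin{algorithm}[h]
\caption{Decoy Survey}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} sample size $n<N$, and $\beta,\gamma\in(0,1)$ with $n\gamma^3\ge d\log d$
\State Set $w_1=U$ and $\lambda=\gamma^2/(\gamma^2+d)$
\For{$j=1,\dots,n$}
\State A new respondent reports their value with probability $\beta$, and otherwise a draw from $w_j$
\State Publish the answer $Z_j$
\State Set $w_{j+1}=(1-\lambda)w_j+\lambda\{(1-\gamma)\mathbf e_{Z_j}+\gamma U\}$
\EndFor
\State \textbf{Output:} for any $\varphi:\Y\to\mathbb R$, the estimate $\hat\mu_\varphi=\frac1{n\beta}\sum_{j=1}^n\{\varphi(Z_j)-(1-\beta)\ip\varphi{w_j}\}$
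\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy and Variance]\label{thm:alg}
Let $\tau=\frac{\beta(1+\gamma)^2}{(1-\beta)(1-\gamma)}$ and $\bar\beta=\frac\tau{1+\tau}$. Algorithm~\ref{alg} is $\ep$-DP whenever
\begin{equation}\label{eq:priv}
\frac{n\tau}{N-n\bar\beta}\Big(1+\frac{d+\sqrt n}{N-n}\Big)\le e^\ep-1 .
\end{equation}
Each answer is also locally $\ep_0$-DP with $e^{\ep_0}=1+\frac{\beta d}{(1-\beta)\gamma}$. For every fixed population, $\hat\mu_\varphi$ is unbiased for the population average of $\varphi$. If $\max\varphi-\min\varphi\le\Delta$, then under every $P$,
\begin{equation}\label{eq:var}
\var(\hat\mu_\varphi)\le\frac1{n\beta^2}\Big(\var_P\varphi+4\gamma\,\frac{1-\beta}\beta\,\Delta^2\Big).
\end{equation}
\end{theorem}

\begin{proof}[Proof Sketch]
On every transcript, the update keeps $\sum_{j:Z_j=a}1/w_j(a)$ below about $n$ for every value $a$. We expand the likelihood over the ways of matching truthful answers to people. One person's effect is then bounded by this sum and by the number of people left unmatched. Newton's inequalities bound the size of the matching by a binomial variable plus $d$.
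\end{proof}

\subsection{Lower Bounds}

All of the lower bounds start from one consequence of privacy. If $\ell_j(a)$ is the likelihood of the value $a$ given the $j$th answer, with $\ell_j\equiv1$ for interviews that do not take place, then
\begin{equation}\label{eq:path}
\sum_{j=1}^N\frac{\ell_j(a)}{\ip{\ell_j}Q}\le e^\ep\sum_{j=1}^N\frac{\ell_j(b)}{\ip{\ell_j}Q}
\qquad\text{for all values $a,b$ and all laws $Q$.}
\end{equation}
The distributions in Theorem~\ref{thm:main}(b) are highly skewed. If the published file must serve every function $\varphi$, as that of Algorithm~\ref{alg} does, no special distribution is needed.

\begin{theorem}[Multipurpose Surveys]\label{thm:multi}
There is a sequence $\delta_d\to0$, depending only on $\ep$, with the following property. Let there be one stratum, let $P$ have exactly $d$ support points, and let an $\ep$-DP survey make $qN$ interviews on average under $P$. Then there is a nonconstant $\varphi$ for which every unbiased estimator of $\ip\varphi P$ has variance at $P$ at least
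\[
\frac{\var_P\varphi}{N\{\bar\kappa(q)+\delta_d\}}\ge\frac{\var_P\varphi}{N\{\tanh(\ep/4)+\delta_d\}} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $X$ be the posterior probability that an answer gives to the true value, when that value is uniform on the support. The average information over all directions is about $N\E X$. Apply \eqref{eq:path} to laws $Q$ that remove one value from $P$ and inflate another. As $d\to\infty$, this gives $\E[1/(1-X)]\le e^\ep\Pr(X=0)$, which forces $\E X\le\tanh(\ep/4)$.
\end{proof}

\begin{theorem}[Nonadaptive Surveys]\label{thm:fixed}
Let the $P_i$ be finitely supported, and let $D_i$ be the largest distance from $\mu_i$ to a support point of $P_i$. Then $\sum_iW_iD_i^2/c$ is a lower bound at $(P_i)$ for nonadaptive $\ep$-DP surveys of any sample size.
\end{theorem}

If both endpoints of the interval have positive probability in each stratum, this bound is at least $\Delta^2/(4c)$, however small the $\sigma_i$ are. The gain from adaptivity is therefore unbounded. The bound also applies to designs tuned to the true $P_i$, so prior knowledge of the population cannot replace adaptivity.

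\subsection{Closed-Form Allocation}

\begin{proposition}[Small Sampling Rates]\label{prop:alloc}
Let $\kappa_0(q)=q/(1+q/c)^2$ for $q\le c$, and $\kappa_0(q)=c/4$ otherwise. Then $(1-q)^2\kappa_0(q)\le\kappa(q)\le\bar\kappa(q)\le\kappa_0(q)$. Moreover,
\begin{equation}\label{eq:alloc}
V_{\kappa_0}=\sum_iW_i\sigma_i^2\Big(\frac1{q_i}+\frac2c+\frac{q_i}{c^2}\Big)
\qquad\text{at}\qquad q_i=\frac{\sigma_i}{\sqrt{\nu+\sigma_i^2/c^2}},
\end{equation}
provided these $q_i$ are at most $1$. Here $\nu$ is the smallest nonnegative number for which $\sum_iW_iq_i\le\rho$.
\end{proposition}

For small sampling rates, \eqref{eq:alloc} is thus the optimal variance up to a factor $1+O(\max_iq_i)$, uniformly in $\ep$. Its privacy terms are multiplied by $\sigma_i^2$, unlike those of \eqref{eq:cpa}. The rates move from Neyman allocation when $\rho\ll c$ to proportional allocation when $\rho\ge c$.

\subsection{Amplification for Arbitrary Randomizers}

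Decoys can be placed in front of any local mechanism. This is useful when the guarantee against the data collector is prescribed, or when $d$ is very large.

\begin{theorem}[Amplification by Decoys]\label{thm:amp}
Let $R_1,\dots,R_n$ be locally $\ep_0$-DP randomizers on $d\ge2$ values, possibly chosen adaptively, and let $n<N$. Let the $j$th respondent toss a fair coin and apply $R_j$ either to their own value or to a draw from a law $w_j$. There is an explicit rule for computing $w_j$ from the transcript so far under which the survey is $\ep$-DP with
\[
e^\ep-1=\frac{\big(\sqrt n+\sqrt{e^{\ep_0}\log d}\,\big)^2}{N-n}.
\]
Each answer remains locally $\ep_0$-DP.
\end{theorem}

For $1\le\ep_0\le\log(n/\log d)$ and $n\le N/2$, this gives $e^\ep-1\le8n/N$, while Lemma~\ref{lem:sub} gives order $ne^{\ep_0}/N$. The decoys are easy to correct for. Suppose that $u$, applied to the output of $R_j$, estimates $\varphi$ of the input without bias and with variance at most $V$. Then $2u(Z_j)-\ip\varphi{w_j}$ estimates $\varphi$ of the respondent's value without bias and with variance at most $4V+(\max\varphi-\min\varphi)^2$.

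\section{Numerical Illustration}\label{sec:num}

The numbers here and in Table~\ref{tab} are evaluations of the formulas above; no simulation is involved. Take one stratum with binary values and a proportion of $0.05$, so that $\sigma^2=0.0475$. For the values of $\ep$ in the table, \eqref{eq:cpa} is minimized at $q=c\sigma/\sqrt2$, where it equals $(2+2\sqrt2\sigma)/c$. Theorem~\ref{thm:fixed} gives the lower bound $0.95^2/c$.

For a finite population, let $\ep=1$, $N=10^6$, $n=6\times10^5$, $\beta=0.62$ and $\gamma=0.014$. The left side of \eqref{eq:priv} is below $1.65<e-1$, and \eqref{eq:var} gives $N\var(\hat\mu)\le0.36$. Every nonadaptive survey with an unbiased estimator has $N\var(\hat\mu)\ge0.52$, and the best Discrete Laplace design has about $1.52$.

\section{Discussion}\label{sec:disc}

Letting the randomizer respond to earlier answers replaces the range of the data by its standard deviation in the cost of privacy. With enough interviews, the remaining cost is exactly the factor $\tanh(\ep/4)$ in the effective sample size.

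Two gaps remain. Under a binding cap with sampling rates that are not small, our constants differ by up to $18\%$. For one specified distribution and one specified variable, we determine the optimum only up to the factor in Theorem~\ref{thm:main}(d).

The method also has practical limits. It needs sequential interviews, a secret order, and respondents who follow the protocol. Its remainder terms decay slowly, so the bounds are most useful for large samples. The sharp constant uses $\gamma\to0$, so the local budget grows like $\log N$; fixing $d$ and $\gamma$, or using Theorem~\ref{thm:amp}, keeps it bounded at some cost in variance. Under a binding cap, the allocation uses the $\sigma_i$, although privacy and unbiasedness do not. Finally, the lower bounds concern published answers. They do not apply to a trusted curator who withholds the answers and releases only a noisy estimate.

\appendix
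\section{Proofs and Technical Details}

\subsection{The Likelihood of a Transcript}

Let each stratum have a finite set of possible values. After the survey stops, add dummy interviews with a constant answer until everyone has been interviewed. Fix a stratum, and write $N$ for its size and $\Y$ for its set of values. Let $\ell_j(a)$ be the density of its $j$th randomizer on input $a$, evaluated at the observed answer. Densities are taken relative to the average of the output laws over $a\in\Y$, so $\ell_j\equiv1$ for a dummy interview.

The secret order $\iota$ is a uniform permutation and can be drawn in advance. Hence, relative to a measure that does not depend on the population, the transcript has a density equal to the product over strata of
\begin{equation}\label{eq:lik}
\Lambda(y)=\E_\iota\prod_{j=1}^N\ell_j(y_{\iota(j)}).
\end{equation}
Adaptivity only affects how the $\ell_j$ depend on the transcript. The survey is $\ep$-DP exactly when, for almost every transcript, changing one value changes its stratum's factor by a ratio of at most $e^\ep$.

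\subsection{Upper Bounds}

\begin{lemma}\label{lem:match}
Suppose that a stratum has $n<N$ real interviews. Suppose that on every transcript $\ell_j$ is proportional to $1+x_j$ for $j\le n$, where $x_j\ge0$ and $\sum_{j}x_j(a)\le n\tau$ for all $a\in\Y$.
\begin{enumerate}
\item[(i)] The survey is $\ep$-DP if $n\tau/(N-n)\le e^\ep-1$.
\item[(ii)] If each $x_j$ is positive at exactly one value $z_j$, it is $\ep$-DP if \eqref{eq:priv} holds, with $d=|\Y|$ and $\bar\beta=\tau/(1+\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix the transcript and $y_2,\dots,y_N$, and rescale so that $\ell_j=1+x_j$. A \emph{matching} of size $m$ assigns $m$ distinct real interviews to distinct people. Its weight is the product of $x_j(y_l)$ over its pairs $(j,l)$. Expanding \eqref{eq:lik} shows that $\Lambda(y)$ is the sum over all matchings of the weight divided by $(N)_m=N(N-1)\cdots(N-m+1)$.

Let $H_m$ be the total weight of the matchings of size $m$ that avoid person $1$. Put $\Lambda_0=\sum_{m=0}^nH_m/(N)_m$, and let $M$ be a random variable with $\Pr(M=m)=p_m=H_m/((N)_m\Lambda_0)$. None of these depends on $y_1$. Every other matching arises from one of these by adding a pair $(j,1)$. Since $(N)_{m+1}=(N-m)(N)_m$, we get, for every $y_1$,
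\begin{equation}\label{eq:ratio}
\Lambda_0\le\Lambda(y)\le\Lambda_0\Big(1+n\tau\,\E\frac1{N-M}\Big).
\end{equation}
Part (i) follows from $M\le n$.

For (ii), let $C_a=\#\{j:z_j=a\}$ and $N_a=\#\{l\ge2:y_l=a\}$. Let $e_r^a$ be the $r$th elementary symmetric polynomial of the $C_a$ numbers $x_j(a)$ with $z_j=a$, and put $u_a(r)=e_r^a\,(N_a)_r$. Then
\[
H_m=\sum_{(m_a):\,\sum_am_a=m}\ \prod_au_a(m_a),\qquad 0\le m_a\le C_a .
\]
Newton's inequalities \citep{hlp} state that $e_r^a/\binom{C_a}r$ is log-concave in $r$. Its successive ratios are therefore at most the first one, which is $e_1^a/C_a\le n\tau/C_a$. So for $0\le r<C_a$,
\[
u_a(r+1)\,\frac{(r+1)C_a}{C_a-r}\le n\tau\,(N_a-r)\,u_a(r).
\]
The fraction is at least $C_a\,\omega(r/C_a)$, where $\omega(x)=x/(1-x)$. Take $r=m_a$, multiply by the factors of the other values, and sum over $a$ and over all $(m_a)$ with total $m\le n-1$ and $m_a<C_a$. Since $(N_a-r)u_a(r)\ge0$ for all $r$, we may add the terms with $m_a=C_a$ on the right. This gives
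\[
\sum_{(m'_a):\,\sum_am'_a=m+1}\ \prod_au_a(m_a')\sum_{a:C_a>0}C_a\,\omega\Big(\frac{(m_a'-1)^+}{C_a}\Big)\le n\tau\,(N-1-m)\,H_m .
\]
Let $m=d+r$ with $r\ge0$. The function $\omega$ is convex and increasing, $\sum_aC_a=n$, and $\sum_a(m_a'-1)^+\ge r+1$. By Jensen's inequality, the inner sum is at least $n\,\omega((r+1)/n)\ge n(r+1)/(n-r)$. Therefore
\[
p_{d+r+1}\le\tau\,\frac{n-r}{r+1}\,p_{d+r}.
\]
The probabilities of $B\sim\mathrm{Binomial}(n,\bar\beta)$ at $r+1$ and $r$ satisfy the same relation with equality. Thus $p_{d+r}/\Pr(B=r)$ is nonincreasing in $r$, and $M$ is stochastically at most $d+B$. It follows that $\E(M-n\bar\beta)^+\le d+\sqrt n$. Finally,
\[
\frac1{N-M}=\frac1{N-n\bar\beta}\Big(1+\frac{M-n\bar\beta}{N-M}\Big)\le\frac1{N-n\bar\beta}\Big(1+\frac{(M-n\bar\beta)^+}{N-n}\Big).
\]
Taking expectations and using \eqref{eq:ratio} proves (ii).
\end{proof}

\begin{lemma}\label{lem:load}
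Let $w_1,\dots,w_{n+1}$ be laws on $d$ points, with $w_1$ uniform. Let $\theta,G>0$ and $\lambda=\theta/(\theta+G)$. If $0\le g_j(a)\le G$ and $w_{j+1}(a)\ge w_j(a)\{1-\lambda+\lambda g_j(a)\}$ for all $j$, then
\[
\sum_{j=1}^ng_j(a)\le(1+\theta)\Big(n+\frac{G\log d}\theta\Big).
\]
\end{lemma}

\begin{proof}
For $0\le g\le G$,
\[
\log(1-\lambda+\lambda g)=\log\Big(1+\frac{\theta g}G\Big)-\log\Big(1+\frac\theta G\Big)\ge\frac\theta G\Big(\frac g{1+\theta}-1\Big).
\]
Sum over $j$ and use $w_{n+1}(a)/w_1(a)\le d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By induction $w_j(a)\ge\gamma/d$, which gives the local guarantee. Lemma~\ref{lem:load} applies with $g_j(a)=(1-\gamma)\one\{Z_j=a\}/w_j(a)$, $G=d/\gamma$ and $\theta=\gamma$. As $n\gamma^3\ge d\log d$, it gives $\sum_jg_j(a)\le n(1+\gamma)^2$. The likelihood $\beta\one\{Z_j=a\}+(1-\beta)w_j(Z_j)$ is proportional to $1+x_j(a)$, where $x_j=\frac{\beta}{(1-\beta)(1-\gamma)}g_j$. So $\sum_jx_j(a)\le n\tau$, and Lemma~\ref{lem:match}(ii) proves privacy.

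Given the population, the order and the earlier answers, the $j$th summand of $\hat\mu_\varphi$ has mean $\beta\varphi(y_{\iota(j)})$. Averaging over the order proves unbiasedness.

Under $P$, the law of $Z_j$ given the earlier answers is $\beta P+(1-\beta)w_j$. The centered summands are therefore martingale differences. With $\psi=(\varphi-\ip\varphi P)^2$, this gives
\[
\var(\hat\mu_\varphi)\le\frac1{n^2\beta^2}\sum_j\E\psi(Z_j).
\]
Let $\xi_j=\E\ip\psi{w_j}-\var_P\varphi$. Then $\E\psi(Z_j)=\var_P\varphi+(1-\beta)\xi_j$, $\xi_1\le\Delta^2$, and
\[
\xi_{j+1}=\{1-\lambda+\lambda(1-\gamma)(1-\beta)\}\,\xi_j+\lambda\gamma\,\xi_1 .
\]
The coefficient in braces lies in $[0,1-\lambda\beta]$. By induction, $\xi_j\le\Delta^2\{(1-\lambda\beta)^{j-1}+\gamma/\beta\}$. Since $1/(n\lambda)\le\gamma(d+1)/(d\log d)\le3\gamma$, the average of the $\xi_j$ is at most $4\gamma\Delta^2/\beta$. This proves \eqref{eq:var}.
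\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
Let $r_j(a)$ be the density of $R_j$ on input $a$ at the observed answer. Put $g_j(a)=r_j(a)/\ip{r_j}{w_j}$, which is at most $G=e^{\ep_0}$. Take $\theta=\sqrt{G\log d/n}$, $\lambda=\theta/(\theta+G)$, $w_1=U$ and $w_{j+1}=w_j(1-\lambda+\lambda g_j)$. These are laws because $\ip{g_j}{w_j}=1$. The likelihood $\ell_j$ is proportional to $1+g_j$, and Lemma~\ref{lem:load} gives $\sum_jg_j(a)\le(\sqrt n+\sqrt{G\log d})^2$. Now apply Lemma~\ref{lem:match}(i). Randomizing the input of $R_j$ preserves its local guarantee.
\end{proof}

\subsection{The Functions $\kappa$ and $\bar\kappa$}

We have $f(0)=0$ and $f'(s)=1-\{(1-s)^{-2}-1\}/c$. So $f$ is concave on $[0,1)$, with maximum $f(s^*)=\tanh(\ep/4)$. It follows that $\bar\kappa$ is continuous, concave and nondecreasing.

\begin{lemma}\label{lem:kappa}
For $q\ge q^*$, $\bar\kappa(q)=\kappa(q)=\tanh(\ep/4)$. For all $q\in(0,1]$,
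\[
1\le\frac{\bar\kappa(q)}{\kappa(q)}\le\min\Big\{1+\frac q2,\ 4-2\sqrt2\Big\},\qquad\min\{q,q^*\}\le(1+e^{-\ep/2})^2\,\kappa(q).
\]
\end{lemma}

\begin{proof}
Let $q\le q^*$, $\beta=\beta(q)$, $s=q\beta$, $\bar s=\min\{qc/(q+c),s^*\}$ and $r=e^{\ep/2}$. By \eqref{eq:beta}, $\beta$ decreases in $q$, so $\beta\ge r/(r+1)$. This gives the last inequality.

Equation \eqref{eq:beta} reads $s/(1-s)=c(1-\beta)$. Hence $\kappa(q)=s\beta=f(s)$, and $s\le s^*$ with equality at $q^*$. It also gives
\[
\frac1s=\frac1q+\frac1{c(1-s)}=\frac1q+\frac1c+(1-\beta).
\]
Thus $s\le\bar s$ and $\bar s/s\le1+\bar s(1-\beta)$. In particular $\bar s=s^*$ at $q^*$, and hence for all $q\ge q^*$. Concavity gives $1\le f(\bar s)/f(s)\le\bar s/s$. Finally, $\bar s(1-\beta)$ is at most $q/2$ and at most $\frac{r-1}{r(r+1)}\le3-2\sqrt2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alloc}]
We have $f(s)\le s(1-s/c)$. The right side increases to its maximum $c/4$ at $s=c/2$, and equals $q/(1+q/c)^2$ at $s=qc/(q+c)$. Hence $\bar\kappa\le\kappa_0$. For $q\le q^*$, which is less than $c$, \eqref{eq:beta} gives $1/\beta=1+q/\{c(1-q\beta)\}\le(1+q/c)/(1-q)$. For $q>q^*$, we have $(1-q)^2\kappa_0(q)\le e^{-2\ep}c/4\le c/(1+e^{\ep/2})^2=\kappa(q)$. So $(1-q)^2\kappa_0\le\kappa$ in both cases.

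Rates above $c$ do not increase $\kappa_0$. For $q\le c$, the function $1/\kappa_0(q)=1/q+2/c+q/c^2$ is convex. The KKT conditions are $\sigma_i^2(q_i^{-2}-c^{-2})=\nu\ge0$, with $\nu=0$ unless the cap binds. They give \eqref{eq:alloc}.
\end{proof}

\subsection{Information Bounds}

Restrict the values of each stratum to the support of its law. This preserves privacy. Fix a stratum with size $N$, law $P$ and support $\Y$, and let $qN$ be its expected number of real interviews. For $h$ with $\ip hP=0$, let $I(h)$ be the Fisher information of the transcript at $t=0$ along the family $(1+th)P$.

\begin{lemma}\label{lem:one}
An $\ep$-DP survey satisfies \eqref{eq:path} almost surely. Moreover, there are a random positive function $v$ on $\Y$ and an event $S$ of probability $q$ with the following properties.
\begin{enumerate}
\item[(i)] $\ip vP=1$, $v\equiv1$ outside $S$, and $\E[v(a)\one_S]=q$ for all $a$. In particular, $\E v(a)=1$.
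\item[(ii)] $\E[v(a)/\ip vQ]\le e^\ep\,\E[v(b)/\ip vQ]$ for all $a,b$ and all nonzero measures $Q\ge0$.
\item[(iii)] $I(h)=N\E\ip v{hP}^2$, and the scores of different strata are uncorrelated.
\end{enumerate}
\end{lemma}

\begin{proof}
By privacy, almost every transcript has positive density under every population. Taking constant populations in \eqref{eq:lik} shows that all $\ell_j(a)$ are positive. Now average $\Lambda(a,y_2,\dots,y_N)\le e^\ep\Lambda(b,y_2,\dots,y_N)$ over independent $y_2,\dots,y_N\sim Q$. The left side becomes $N^{-1}\sum_j\ell_j(a)\prod_{l\ne j}\ip{\ell_l}Q$, and similarly for the right. Dividing by $\prod_l\ip{\ell_l}Q$ gives \eqref{eq:path}.

Put $v_j=\ell_j/\ip{\ell_j}P$. Given the transcript before the $j$th answer, the respondent's value has law $P$, so $v_j(a)$ has conditional mean $1$. Whether the interview is real is known at that time. Let $J$ be an independent uniform index in $\{1,\dots,N\}$, let $v=v_J$, and let $S$ be the event that interview $J$ is real. Then (i) holds, and (ii) is the expectation of \eqref{eq:path}.

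Under $P$, the stratum's factor in the likelihood is $\prod_j\ip{\ell_j}P$. The score is therefore $\sum_j\ip{v_j}{hP}$. The terms of these sums, over all strata, are martingale differences in the order of the interviews. This gives (iii).
\end{proof}

Write $\E_a[\,\cdot\,]=\E[v(a)\,\cdot\,]$, with corresponding probability $\Pr_a$. Let $\pi_a=P(a)v(a)$, so that $\sum_a\pi_a=1$. Define the operator
\[
(Kh)(a)=\E_a\ip v{hP}=\sum_b\E_a[\pi_b]\,h(b).
\]
It is self-adjoint on $L^2(P)$, fixes the constants, and has quadratic form $\E\ip v{hP}^2$. Its trace is $\sum_a\E_a\pi_a$.

\begin{lemma}\label{lem:top}
$I(h)\le N\min\{q,q^*\}\var_Ph$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz and Lemma~\ref{lem:one}(i), $\E\ip v{hP}^2\le\E[\ip v{h^2P}\one_S]=q\var_Ph$.

Next let $g$ be a mean-zero eigenfunction of $K$ with eigenvalue $\zeta$, scaled so that $\min g=g(a)=-1$. Then $Q=(1+g)P$ is a law. Averaging Lemma~\ref{lem:one}(ii) over $b\sim Q$ gives $\E_a[1/\ip vQ]\le e^\ep$. On the other hand, $\E_a\ip vQ=1+(Kg)(a)=1-\zeta$. Jensen's inequality gives $1-\zeta\ge e^{-\ep}$, that is, $\zeta\le q^*$.
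\end{proof}

\begin{lemma}\label{lem:many}
There is a sequence $\delta_m\to0$ of positive numbers, depending only on $\ep$, such that for every set $A\subseteq\Y$ of size $m$,
\[
\frac1m\sum_{a\in A}\E_a\pi_a\le\bar\kappa(q)+\delta_m .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of surveys, laws and sets with $m\to\infty$ along which the left side exceeds $\bar\kappa(q_m)$ by a fixed amount. Let $X_m\in[0,1]$ have the law of $\pi_a$ under $\Pr_a$, with $a$ uniform on $A$. The left side is $\E X_m$. Pass to a subsequence along which $q_m\to q$ and $X_m\to X$ in law, and put $s=\Pr(X>0)$. We show that $\E X\le f(s)$ and $s\le qc/(q+c)$. These give $\E X\le\bar\kappa(q)$, a contradiction.

\emph{Step 1: $\E X\le f(s)$.} Fix $\delta\in(0,1)$ and $L>0$. For distinct $a,b\in A$, take $Q=P-(1-\delta)P(a)\mathbf e_a+LP(b)\mathbf e_b$. Then $\ip vQ=1-(1-\delta)\pi_a+L\pi_b\ge\delta$, and
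\[
\frac1{1-(1-\delta)\pi_a}-\frac{L\pi_b}{\delta^2}\le\frac1{\ip vQ}\le\frac1{1+L\pi_b}+\frac{\pi_a}\delta .
\]
Use the first bound on the left of Lemma~\ref{lem:one}(ii) and the second on the right. Then average over ordered pairs $(a,b)$. Since $\sum_b\pi_b=1$, the averages of $\E_a\pi_b$ and $\E_b\pi_a$ are at most $1/(m-1)$. In the limit,
\[
\E\frac1{1-(1-\delta)X}\le e^\ep\,\E\frac1{1+LX}.
\]
Letting $\delta\to0$ and $L\to\infty$ gives $\E[1/(1-X)]\le e^\ep(1-s)$. Hence $s<1$, $X<1$ almost surely, and $\E[\one\{X>0\}/(1-X)]\le c(1-s)$. By Cauchy--Schwarz,
\[
s^2\le c(1-s)\,\E[(1-X)\one\{X>0\}]=c(1-s)(s-\E X),
\]
which is the claim.

\emph{Step 2: $s\le qc/(q+c)$.} Take $Q=\mathbf e_b$ in Lemma~\ref{lem:one}(ii) and average over $a\sim P$. This gives $\E[1/v(b)-1]\le c$. For any $L>0$,
\[
\frac1{v(b)}-1\ge L^2\{1-v(b)\}-(L-1)^2\one_S .
\]
Indeed, both sides vanish outside $S$, and on $S$ this is equivalent to $\{1-Lv(b)\}^2\ge0$. Use this inequality outside the event $B=\{\pi_b>\delta\}$, and use $1/v(b)-1\ge-1$ on $B$. Since $\E v(b)=1$, we obtain
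\[
c\ge L^2\{\Pr\nolimits_b(B)-\Pr(B)\}-(L-1)^2q_m-\Pr(B).
\]
Markov's inequality gives $\Pr(B)\le P(b)/\delta$, whose average over $b\in A$ is at most $1/(m\delta)$. The average of $\Pr_b(B)$ is $\Pr(X_m>\delta)$. By the portmanteau theorem, $L^2\Pr(X>\delta)\le c+(L-1)^2q$. Let $\delta\to0$, and take $L=1+c/q$, or let $L\to\infty$ if $q=0$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Apply Lemma~\ref{lem:many} with $A=\Y$. Since $\operatorname{tr}K\le d$, the smallest eigenvalue of $K$ on mean-zero functions is at most
\[
\frac{\operatorname{tr}K-1}{d-1}\le\frac{\operatorname{tr}K}d\le\bar\kappa(q)+\delta_d .
\]
Let $\varphi$ be a corresponding eigenfunction. Along $(1+t\varphi)P$, the target has derivative $\var_P\varphi$, and $I(\varphi)\le N\{\bar\kappa(q)+\delta_d\}\var_P\varphi$. The Cram\'er--Rao inequality gives the result.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fixed}}

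We return to $k$ strata with total size $N$. Fix mean-zero functions $h_i$ and put $P_{i,t}=(1+t_ih_i)P_i$ for small $t\in\mathbb R^k$. The target becomes $\mu+\sum_iW_i\dot\mu_it_i$, where $\dot\mu_i=\sum_yy\,h_i(y)P_i(y)$. Let $I_i(t)$ be the information about $t_i$, and let $q_i(t)$ be the expected sampling rate of stratum $i$. Note that $I_i(t)$ is the information at $P_{i,t}$ in the direction $h_i/(1+t_ih_i)$.

\begin{lemma}\label{lem:risk}
Let $F_i\ge0$ be continuous and concave on $[0,1]$, and let all $\dot\mu_i$ be nonzero. Suppose that $I_i(t)\le\{1+O(\|t\|)\}N_iF_i(q_i(t))$, uniformly over $N$ and over a class of surveys with at most $\rho N$ interviews. Then the minimum of $\sum_iW_i\dot\mu_i^2/F_i(q_i)$ over $q\in[0,1]^k$ with $\sum_iW_iq_i\le\rho$ is a lower bound at $(P_i)$.
\end{lemma}

\begin{proof}
The likelihood ratio to $t=0$ is a polynomial in $t$, bounded above and away from zero for small $t$, so the model is regular. Its information matrix is diagonal by Lemma~\ref{lem:one}(iii). For an unbiased estimator, the Cram\'er--Rao inequality gives $\var(\hat\mu)\ge\sum_i(W_i\dot\mu_i)^2/I_i(0)$, as required.

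For an arbitrary estimator, give the $t_i$ independent priors with density $\delta^{-1}\cos^2(\pi t_i/2\delta)$ on $[-\delta,\delta]$. Each has Fisher information $\pi^2/\delta^2$. The van Trees inequality \citep{gl} states that the Bayes risk is at least
\[
\sum_i\frac{(W_i\dot\mu_i)^2}{\E I_i(t)+\pi^2/\delta^2}.
\]
By concavity, $\E I_i(t)\le\{1+O(\delta)\}N_iF_i(\E q_i(t))$, and the rates $\E q_i(t)$ are feasible. Multiply by $N$, let $N\to\infty$, and then let $\delta\to0$. The minimum passes to the limit because the feasible set is compact and the $F_i$ are continuous.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Choose a minimizer for $V_\kappa$ with $0<q_i\le q^*$, and let $n_i=\lfloor q_iN_i\rfloor$. Take an evenly spaced grid of $d=1+\lceil N^{1/7}\rceil$ points spanning the interval. Each respondent rounds their value, at random and without bias, to an adjacent grid point. This adds at most $\Delta^2/(d-1)^2$ to each variance. It preserves privacy, because the roundings of two neighboring populations can be coupled to differ in at most one value.

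Run Algorithm~\ref{alg} independently in each stratum, with $\gamma_i=(d\log d/n_i)^{1/3}\to0$. The left side of \eqref{eq:priv} increases continuously from $0$ to $\infty$ in $\beta$, so we can choose $\beta_i$ to give equality. That left side converges pointwise to the left side of \eqref{eq:beta}, which is strictly increasing. Hence $\beta_i\to\beta(q_i)$. The whole survey is $\ep$-DP because each person affects one stratum. By \eqref{eq:var}, the unbiased estimator $\hat\mu=\sum_iW_i\hat\mu_i$ satisfies
\[
N\var(\hat\mu)\le\sum_i\frac{W_i\sigma_i^2}{q_i\beta(q_i)^2}+o(1)=V_\kappa+o(1).
\]

(b) Fix $m\ge2$. Let $P$ give probability $m^{-2a}$ to the value $y_a=m^a$ for $a=1,\dots,m$, and the remaining probability to $y_0=0$. We index these values by $a$. The second moment is $m$ and the mean is at most $1$, so $\sigma^2\ge m-1$. Let $h(a)=y_a-\sum_by_bP(b)$. Then $\ip v{hP}$ is the centered version of $\sum_ay_a\pi_a$, and so
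\[
\E\ip v{hP}^2\le\sum_{a\ge1}y_a^2\,\E\pi_a^2+2\sum_{1\le a<b}y_ay_b\,\E[\pi_a\pi_b].
\]
In the first sum, $y_a^2\,\E\pi_a^2=y_a^2P(a)\,\E_a\pi_a=\E_a\pi_a$. In the second, $y_ay_b\,\E[\pi_a\pi_b]\le y_ay_bP(b)=m^{a-b}$, and these bounds add up to at most $1$. Lemma~\ref{lem:many} with $A=\{1,\dots,m\}$ now gives
\[
\E\ip v{hP}^2\le m\{\bar\kappa(q)+\delta_m\}+2\le\sigma^2\{\bar\kappa(q)+\delta_m'\},\qquad\delta_m'=\frac{m\delta_m+3}{m-1}\to0 .
\]
At the law $(1+th)P$, the direction $h/(1+th)$ differs by a constant from $a\mapsto y_a/\{(1+th(a))(1+th(0))\}$. For fixed $m$, each $y_a$ and $P(a)$ above therefore changes by a factor $1+O(|t|)$. Lemma~\ref{lem:many} holds at every law, so the same bound holds up to such a factor.

Let $P_i$ be $P$ rescaled to have variance $\sigma_i^2$, and let $h_i(y)=y-\mu_i$, so that $\dot\mu_i=\sigma_i^2$. Lemma~\ref{lem:risk} with $F_i=\sigma_i^2(\bar\kappa+\delta_m')$ shows that $V_{\bar\kappa+\delta_m'}$ is a lower bound. By compactness, it tends to $V_{\bar\kappa}$ as $m\to\infty$.

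(c) If $\rho\ge q^*$, then $q_i=q^*$ is feasible and maximizes both $\kappa$ and $\bar\kappa$. In general, evaluate the objective of $V_\kappa$ at a minimizer for $V_{\bar\kappa}$ and apply Lemma~\ref{lem:kappa}.

(d) Take $h_i(y)=y-\mu_i$. The direction $h_i/(1+t_ih_i)$ has variance $\sigma_i^2\{1+O(|t_i|)\}$ under $P_{i,t}$. By Lemma~\ref{lem:top}, Lemma~\ref{lem:risk} applies with $F_i(q)=\sigma_i^2\min\{q,q^*\}$. The last inequality of Lemma~\ref{lem:kappa} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix a stratum $i$ and a support point $a$ with $|a-\mu_i|=D_i$. Take $h_iP_i=\mathbf e_a-P_i$, so that $\dot\mu_i^2=D_i^2$. Work at $P_{i,t}$, and let $v_j=\ell_j/\ip{\ell_j}{P_{i,t}}$. Since $h_iP_i=(\mathbf e_a-P_{i,t})/(1-t_i)$ and $\E v_j(a)=1$,
\[
(1-t_i)^2I_i(t)=\sum_{j=1}^{N_i}\E\{v_j(a)-1\}^2\le\sum_{j=1}^{N_i}\{\operatorname{ess\,sup}v_j(a)-1\}.
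\]
Take $Q=P_{i,t}$ in \eqref{eq:path} and average over $b\sim Q$. This gives $\sum_jv_j(a)\le e^\ep N_i$ almost surely. In a nonadaptive survey the $v_j(a)$ are independent, so the sum of their essential suprema is the essential supremum of their sum. Hence $I_i(t)\le cN_i/(1-t_i)^2$. Apply Lemma~\ref{lem:risk} with $F_i\equiv c$.
\end{proof}

\end{document}
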